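# Immune networks: multi-tasking under adaptive attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely connected networks of T- and B-lymphocytes were predicted to control extensively many B-clones in parallel, up to a critical surface where clonal cross-talk sets in. That prediction rests on symmetric interactions and on equilibrium. Here we run the Glauber dynamics of the model, without background antigens and from a state independent of the network. We expose it to a pathogen that knows the network, watches its state, and may overwrite a fraction $\epsilon$ of the T-clones per unit time. We prove that strictly below the critical surface, and for small enough $\epsilon$, parallel recall survives to any prescribed accuracy for exponentially long times. This covers weakly non-reciprocal signalling. Over such times the largest chronic signal that a pathogen can impose on the B-clones is $\exp[-(1+o(1))\sqrt{(c/2\beta)\log(1/\epsilon)}\,\log\log(1/\epsilon)]$ as $\epsilon\to0$, where $c$ is the connectivity and $1/\beta$ the noise level. Constant bounded antigens on a fraction $\epsilon$ of the B-clones achieve only $\epsilon^{1+o(1)}$. Strictly above the surface, an arbitrarily weak pathogen can impose a chronic signal of order one.

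## 1. Introduction

Agliari, Annibale, Barra, Coolen and Tantari [1] proposed that an immune network can run extensively many responses at once because its signalling graph is sparse. With the replica method they found a phase in which each B-clone behaves as if it were alone, and a critical surface beyond which clones interfere. They described their assumption of symmetric signalling as provisional. Later studies treated other degree distributions [2] and kinetic variants [3, 4].

Pathogens tamper with immune signals [5], and T- and B-cells do not act on each other symmetrically. The parallel phase is therefore of biological use only if it survives a permanent violation of detailed balance, including one designed to do harm. We show that it does, and that the critical surface of [1] is exactly where this protection ends.

The difficulty is that every small neighbourhood of the network is a ferromagnet in disguise. Near the critical surface this ferromagnet is already ordered, so a coherent disturbance grows as it travels. Only frustration along loops of length of order $\log N$ can stop it. We must show that frustration defeats every weak disturbance, even one tailored to the disorder.

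Asymmetric couplings have been studied mainly in directed networks and spherical models [6–8]. The work closest to our question is that of Chin, Moitra, Mossel and Sandon [9], in which an adversary controls a fixed set of sites in a Glauber dynamics; see also [10] for engineered Hopfield networks. For pair interactions on trees, the analogue of our surface governs the spin-glass transition [11], the relaxation time [12] and local sampling [13]. Biased quenches on trees were analysed in [14]. Rapid mixing of sparse spin glasses, up to a constant fraction of the critical coupling, was proved in [15]. We know of no earlier result that gives stability against an informed and mobile adversary up to a spin-glass threshold.

Section 2 defines the model and states the results. Section 3 analyses signal propagation in the bi-partite graph, and Section 4 applies this to the cavity equations. Section 5 proves the stability of parallel recall. Section 6 computes the damage that a pathogen can do. Four technical derivations are given in appendices.

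## 2. Statistical mechanical modelling of a network under attack

### 2.1. A minimal kinetic model

Fix $\alpha,c,\beta>0$. There are $N$ T-clones $i$, which we call *cells*, and $N_B=\lfloor\alpha N\rfloor$ B-clones $\mu$, which we call *clones*. The cytokine variables $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $c/2N$ each, and zero otherwise. The nonzero ones are the links of a bi-partite graph $\mathcal B$. Clone $\mu$ has $k_\mu$ links (its *size*) and receives the signal $M_\mu=\sum_i\xi_i^\mu\sigma_i$, where $\sigma\in\{-1,1\}^N$. The equilibrium measure of [1] is
$$G(\sigma)=Z^{-1}\exp\Big(\frac{\beta}{2c}\sum_\mu M_\mu^2\Big).$$

Each cell has a Poisson clock of rate one. When it rings, the cell draws a mark $U$ uniformly from $[-1,1]$ and sets
$$\sigma_i=\operatorname{sgn}(U+\tanh\beta\phi_i),\qquad \phi_i=\frac1c\sum_\mu\xi_i^\mu\sum_{j\ne i}\xi_j^\mu\sigma_j .$$
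The initial state is arbitrary but independent of the network. We may take it to be uniformly random, since multiplying $\sigma_i$ and all $\xi_i^\mu$ by a random sign leaves every $M_\mu$ unchanged.

In an isolated clone of size $k$, the variables $\tau_i=\xi_i^\mu\sigma_i$ have the law
$$p_k(\tau)=2^{-k}\zeta_k^{-1}e^{\beta(\tau_1+\dots+\tau_k)^2/2c},$$
where $\zeta_k$ is the normalisation. Let $P(M|k)$ be the law of their sum, and put $\theta_k=\langle\tau_1\tau_2\rangle_{p_k}\in(0,1)$ for $k\ge2$. Define
$$\lambda=\alpha c^2\sum_{k\ge0}e^{-c}\frac{c^k}{k!}\,\theta_{k+2}^2 .$$
A Gaussian linearisation of $p_k$ shows that $\lambda=1$ is the critical surface of [1]. Cross-talk is predicted for $\lambda>1$.

### 2.2. Attacks

An *attack of strength $\epsilon$* is a rule that overwrites the states of cells, touching at most $\epsilon N$ distinct cells in each time interval $(n,n+1]$. It may use the whole network, the whole past and extra randomness, but not future clocks or marks.

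This includes perturbed kinetics. Suppose that $\phi_i$ is replaced by $\phi_i+\phi_i'(t)$, where $\phi'$ depends on the past and always satisfies
$$\sum_i\min\{1,\beta|\phi'_i(t)|\}\le\epsilon N/2. \tag{1}$$
The number of altered updates per unit time is then dominated by a Poisson variable of mean $\epsilon N/2$. For small $\gamma>0$ the perturbation is thus an attack of strength $\epsilon$ up to time $e^{\gamma N}$, except with probability $e^{-\gamma N}$.

Time-dependent antigens obeying (1) are one example. Another is non-reciprocal signalling, where clone $\mu$ acts on cell $i$ through $\eta_i^\mu$ instead of $\xi_i^\mu$. There (1) holds if $(\beta/c)\sum_{i\mu}k_\mu|\eta_i^\mu-\xi_i^\mu|\le\epsilon N/2$.

### 2.3. Main results

"With high probability" refers to the network and the initial state, as $N\to\infty$. Let $P_t(k,M)$ be the fraction of clones with size $k$ and signal $M$ at time $t$.

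**Theorem 1.** *Let $\lambda<1$ and $\eta>0$. There are $\epsilon,\gamma,T_0>0$ such that the following holds with high probability. Under every attack of strength $\epsilon$, with probability at least $1-e^{-\gamma N}$,*
$$\sum_{k,M}\Big|P_t(k,M)-e^{-c}\frac{c^k}{k!}P(M|k)\Big|\le\eta\qquad\text{for all }T_0\le t\le e^{\gamma N}.$$

In [1] homeostasis comes from the alternation of positive and negative signals. We measure its failure over a horizon $t_N$ by the *chronic signal*
$$\mathcal C=\mathbb E\,\frac1{N_B}\sum_\mu\Big(\frac1{t_N}\int_0^{t_N}M_\mu(t)\,dt\Big)^2,$$
where the average is over the dynamics. In the next two theorems $t_N$ is any sequence with $t_N\to\infty$ and $t_N\le e^{\gamma N}$, for a sufficiently small $\gamma=\gamma(\epsilon)>0$. Let $\mathcal C_{\max}(\epsilon)$ be the supremum of $\mathcal C$ over attacks of strength $\epsilon$, and put
$$\mathcal R(\epsilon)=\exp\Big[-\sqrt{\frac{c}{2\beta}\log\frac1\epsilon}\;\log\log\frac1\epsilon\Big].$$

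**Theorem 2.** *(a) Let $\lambda<1$ and $\delta>0$. For all sufficiently small $\epsilon>0$, with high probability,*
$$\mathcal R(\epsilon)^{1+\delta}\le\mathcal C_{\max}(\epsilon)\le\mathcal R(\epsilon)^{1-\delta}.$$
*(b) Let $\lambda>1$. There is $q_*>0$ such that for every $\epsilon>0$, with high probability, $\mathcal C_{\max}(\epsilon)\ge q_*$.*

Constant antigen fields $\psi_\mu$ add $\sum_\mu\xi_i^\mu\psi_\mu$ to $\phi_i$. They do much less harm, wherever they are placed.

**Theorem 3.** *Let $\lambda<1$ and $\delta,\psi_0>0$. Consider constant fields $|\psi_\mu|\le\psi_0$, supported on at most $\epsilon N$ clones and chosen with knowledge of the network, with no other attack. For all sufficiently small $\epsilon>0$, with high probability, the supremum of $\mathcal C$ over such fields lies between $\epsilon^{1+\delta}$ and $\epsilon^{1-\delta}$.*

## 3. Topological and spectral properties of the signalling graph

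### 3.1. Definitions

Let $\mathcal B_r(v)$ be the ball of radius $r$ in $\mathcal B$, and $|\mathcal B_r(v)|$ its number of vertices and links. A link is located at its cell. A *step* leads from a cell through a clone to another cell. The *density* of a set is its cardinality divided by $N$. For vectors indexed by cells or links we put $\|v\|^2=N^{-1}\sum_x v_x^2$. Constants $C$ may change from line to line.

Locally, $\mathcal B$ converges to a tree $\mathbb T$ rooted at a cell $o$. Each cell has Poisson$(\alpha c)$ child clones, each clone has Poisson$(c)$ child cells, and the signs are independent and uniform. The following hold with high probability.

* **(N1)** For every function of a ball of fixed radius, bounded by a polynomial in the size of the ball, the average over cells converges to its expectation on $\mathbb T$. The function may depend on the initial spins.
* **(N2)** For some $a>0$, only $o(N)$ links lie on cycles shorter than $a\log N$. For each fixed integer $n\ge1$, every set of $s\le e^{-Cn}N$ vertices spans at most $(1+1/n)s$ links.
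* **(N3)** $\log Z\le N\log2+\sum_\mu\log\zeta_{k_\mu}+\sqrt N$.

Property (N1) is standard, and (N2) follows from first moments: the expected number of offending sets of size $s$ is at most $[C(s/N)^{1/n}]^s$. Property (N3) is Markov's inequality for the average over signs.

We use countably many such properties, including Proposition 1 below. By a diagonal argument they hold asymptotically on events whose probability tends to one. We work on these events, and always take $N$ large after all other parameters have been fixed.

We also need a moment bound. Let $X_0=1$ and $X_{r+1}=\sum_{j\le n}y_jX_r^{(j)}$. Here $y_j\in[0,1]$, the number $n$ has all moments, and the $X_r^{(j)}$ are independent copies of $X_r$, independent of $(n,y)$. Put $a_q=\mathbb E\sum_jy_j^q$, and let $\bar a_q$ be the maximum of $\prod_la_{q_l}$ over all partitions $q=\sum_lq_l$. Expanding $\mathbb EX_{r+1}^q$ gives $a_q\mathbb EX_r^q$ plus a fixed combination of products of lower moments. Induction on $q$ then yields
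$$\mathbb EX_r^q\le C_q(r+1)^{C_q}\,\bar a_q^{\,r}. \tag{2}$$
With unit weights this gives $\mathbb E|\mathcal B_r|^q\le C_qb^{qr}$ on $\mathbb T$, with $b$ independent of $q$. By (N1) and Hölder's inequality, every set $S$ of vertices therefore obeys
$$\sum_{v\in S}|\mathcal B_r(v)|^p\le C_{p,\delta}\,b^{pr}\,(|S|/N)^{1-\delta}N\qquad(0<\delta<1). \tag{3}$$

### 3.2. Propagation of weak signals

Define a matrix on links by $K_{i\mu,j\nu}=\theta_{k_\nu}$ if $\nu\ne\mu$ and $i,j$ are distinct cells of $\nu$, and by zero otherwise. Let $K_\xi$ carry the additional sign $\xi_i^\nu\xi_j^\nu$. Put
$$s_L=e^{-\sqrt L}\quad(\lambda<1),\qquad s_L=\lambda^{3L/4}\quad(\lambda>1).$$
A quantity is *negligible* if it decays faster than every exponential in $L$.

**Proposition 1.** *Let $\lambda\neq1$. There are constants $C_0,C_1$ and, for each large $L$, a set $\mathcal Z_L$ of links with negligible density, such that the following holds. For $e\notin\mathcal Z_L$ the ball $\mathcal B_{2L+2}(e)$ is a tree and $|\mathcal B_{4L+4}(e)|\le e^{C_0L}$. For all vectors $v$, and all sets $S$ of at most $e^{-C_1L}N$ links,*
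$$\|1_{\mathcal Z_L^c}K_\xi^Lv\|\le s_L\|v\|,\qquad \|1_{S\setminus\mathcal Z_L}K^Lv\|\le s_L\|v\|. \tag{4}$$
*Up to $o(N)$ links, membership of $\mathcal Z_L$ is a local property of the unsigned graph.*

The first bound uses frustration. The second says that on small sets frustration is not needed.

*Proof. Pruning.* Put $W_r(e)=\sum_{e'}(K^r)_{ee'}^2$ and $W'_r(e)=\sum_{e'}(K^r)_{e'e}^2$. On the tree these depend on opposite sides of $e$ and are independent. Both obey (2), with
$$a_q=\alpha c^2\sum_ke^{-c}\frac{c^k}{k!}\theta_{k+2}^{2q}.$$
Here $a_1=\lambda$ and $a_q$ decreases to zero. If $\lambda>1$, then $\bar a_q\le\lambda^q$. If $\lambda<1$, then $\bar a_q\to0$, because a partition of $q$ has at least $\sqrt q$ parts or a part of size at least $\sqrt q$.

Delete every link that touches a vertex of degree above $L$, lies on a cycle shorter than $a\log N$, or violates
$$\max_{r\le L}W'_r(e)W_{L-r}(e)\le s_L^2/L^6. \tag{5}$$
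Markov's inequality with arbitrarily large $q$ shows that the deleted links have negligible density. Let $\mathcal Z_L$ consist of the links within distance $2L+4$ of a deleted link, together with those violating the volume bound. For large $C_0$ its density is negligible, by (3).

Let $\hat K$ be $K$ restricted to transitions that use only retained links. The rows of $K^L$ and $\hat K^L$ agree outside $\mathcal Z_L$.

*Forests.* We first restrict $\hat K$ to any forest in the pruned graph, and use Haagerup's decomposition [16]. Root each tree. An entry of $\hat K^L$ comes from a sequence $e_0,\dots,e_L$ along a path that first ascends towards the root and then descends. Let $e_r$ be its last ascending member. Paths without such a member form a separate class, for which we use $r=0$.

This gives $L+2$ classes. Within a class, $e_0$ determines $e_r$, and $e_L$ determines $e_r$ up to $L^2$ choices. The entries with given $e_r$ form a block, whose Hilbert–Schmidt norm is at most $s_L/L^3$ by (5). Each row meets at most one block and each column at most $L^2$, so the class has norm at most $s_L/L^2$. Hence
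$$\|\hat K^L\|\le s_L/4\quad\text{on every forest}. \tag{6}$$

*Small sets.* The paths starting from $S\setminus\mathcal Z_L$ form a graph $H$ with at most $e^{C_0L}|S|$ vertices. For large $C_1$, property (N2) applies to $H$ with $n=12L$. Since $H$ has no short cycles, any $s\ge1$ of its vertices span at most $(1+1/(6L))(s-1)$ links.

Replace every link of $H$ by $6L$ parallel copies. Nash-Williams' theorem [17] states that a multigraph splits into $m$ forests if any $s$ vertices span at most $m(s-1)$ edges. We obtain $6L+1$ forests, and each link of $H$ is absent from exactly one. A path with $2L+1$ links lies in at least half of them. Thus $1_{S\setminus\mathcal Z_L}K^L$ is entrywise at most twice the average of the forest matrices, and (6) gives the second bound in (4).

*Signs.* The pruning does not depend on the signs. Appendix A shows that (6) and the logarithmic girth imply $\|\hat K_\xi^L\|\le s_L$ with high probability. ∎

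## 4. Cavity analysis in the regime without cross-talk

### 4.1. Definitions

We use the inequalities of Ding, Song and Sun [18, Theorem 1.1 and Corollary 1.3]. In a finite Ising ferromagnet with arbitrary fields, possibly infinite away from $x$,
$$0\le\tfrac12\big(\langle\sigma_y|\sigma_x=1\rangle-\langle\sigma_y|\sigma_x=-1\rangle\big)\le\langle\sigma_x\sigma_y\rangle_0,\qquad \operatorname{Cov}(\sigma_x,\sigma_y)\le\langle\sigma_x\sigma_y\rangle_0 . \tag{7}$$
The subscript denotes zero field, and the lower bound is the FKG inequality.

Let $u_k(x_2,\dots,x_k)$ be half the log-odds of $\tau_1$ under the weight $p_k(\tau)\exp(\sum_{j\ge2}x_j\tau_j)$. It is odd and bounded by $\beta k/c$. By (7) we have $0\le\partial_ju_k\le\theta_k$, and the upper bound is attained at zero. The cavity map is
$$\Phi(h)_{i\mu}=\sum_{\nu\ni i,\ \nu\ne\mu}\xi_i^\nu\,u_{k_\nu}\big((\xi_j^\nu h_{j\nu})_{j\in\nu\setminus i}\big). \tag{8}$$
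Its derivative at zero is $K_\xi$, and $|\Phi(h)|\le K|h|$ entrywise. Also $|\Phi(h)_{i\mu}|\le w_i$, where $w_i=(\beta/c)\sum_{\nu\ni i}k_\nu$.

Fix a configuration $\sigma$ and a set $\Pi$ of *pinned* cells. Let $\Phi_\Pi$ be the map (8) with $h_{j\nu}$ replaced by $\sigma_j\cdot\infty$ for $j\in\Pi$. Start from $h^0_{j\nu}=\sigma_j\cdot\infty$, and write $h^{\Pi,r}=\Phi_\Pi^r(h^0)$ and $h^r=h^{\emptyset,r}$.

For $i\in\Pi$ put $F_i^{\Pi,R}=\sigma_i$. For $i\notin\Pi$ let $F_i^{\Pi,R}$ be the hyperbolic tangent of the sum defining $\Phi_\Pi(h^{\Pi,R})$, now taken over all $\nu\ni i$. Let $\Lambda_i$ be the set of cells reachable from $i$ in at most $R$ steps without meeting $\Pi$. If $\mathcal B_{2R+2}(i)$ is a tree, then $F_i^{\Pi,R}$ is the equilibrium mean of $\sigma_i$ given the spins outside $\Lambda_i$.

### 4.2. Screening of arbitrary disturbances

**Proposition 2.** *Let $\lambda<1$. There is $x_*>0$ with the following property. Fix $r\ge1$ and $\delta>0$. For all small $\rho>0$ there is a depth $R\le C_{r,\delta}\log^{3/2}(1/\rho)$ such that*
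$$\|F^{\Pi,R}(\sigma)\|^2\le\rho^{1-\delta}$$
*for every $\sigma$ with $\|h^r(\sigma)\|\le x_*$ and every $\Pi$ with $|\Pi|\le\rho N$.*

*Proof.* We first show that, for some constant $C_2$ and some negligible $z_L$,
$$\|h\|\le e^{-C_2L}\quad\Longrightarrow\quad\|\Phi_\Pi^L(h)\|\le3s_L\|h\|+z_L+e^{CL}\sqrt\rho . \tag{9}$$
On $\mathcal Z_L$ we use the bound $w_i$ and (3), which gives $z_L$. Outside $\mathcal Z_L$, each pinned cell affects at most $e^{C_0L}$ entries, each by at most $e^{CL}$. This gives the last term. It remains to bound $\Phi^L(h)$ outside $\mathcal Z_L$.

Call $e'$ an input of $e$ if $(K^L)_{ee'}>0$. Put $\chi=e^{-(2C_0+1)L}$, and let $S$ be the set of $e\notin\mathcal Z_L$ having an input with $|h_{e'}|>\chi$. For large $C_2$,
$$|S|\le e^{C_0L}\chi^{-2}\|h\|^2N\le e^{-C_1L}N .$$
On $S$ we use $|\Phi^L(h)|\le K^L|h|$ and the second bound in (4). This contributes $s_L\|h\|$.

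For $e\notin S\cup\mathcal Z_L$ we linearise. The entry $\Phi^L(h)_e$ is half the logarithm of a ratio of two partition functions, in which the inputs are fields. Its second derivatives are therefore bounded by one, and
$$|\Phi^L(h)-K_\xi^Lh|_e\le e^{C_0L}\chi\sum_{e'\text{ input of }e}|h_{e'}| .$$
By the Schur test this error has norm at most $e^{-L}\|h\|\le s_L\|h\|$. The linear term contributes another $s_L\|h\|$, by (4). This proves (9).

We now iterate. Fix a large $L_0$ and put $x_*=\frac12e^{-C_2L_0}$. For small $\rho$, (3) gives $\|h^{\Pi,r}\|\le e^{-C_2L_0}$. Let $L_1=\lceil\delta\log(1/\rho)\rceil$, where we may assume that $\delta$ is small.

For $L_0\le L\le L_1$ the right-hand side of (9) is at most $5s_Le^{-C_2L}$. After each use of (9) we may thus increase $L$ by up to $\lfloor\sqrt L/(2C_2)\rfloor$, and we reach $L_1$ after $O(\sqrt{L_1})$ uses. A further $O_\delta(\sqrt{L_1})$ uses with $L=L_1$ give $\|h^{\Pi,R}\|^2\le\rho^{1-O(\delta)}$, because $z_{L_1}\le\rho$. The total depth is $R=O_{r,\delta}(L_1^{3/2})$, and it does not depend on $\sigma$ or $\Pi$.

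Finally, discard the cells within one step of $\Pi$ and those with $|\mathcal B_2(i)|>\rho^{-\delta}$. By (3) they have density $\rho^{1-O(\delta)}$. For any other cell, $|F_i|$ is bounded by a sum of at most $\rho^{-\delta}$ entries of $|h^{\Pi,R}|$, and each entry is used at most $\rho^{-\delta}$ times. Rescaling $\delta$ completes the proof. ∎

## 5. Dynamical analysis: stability of parallel recall

### 5.1. Limit laws

Let $\mathsf e(\sigma)$ be the law of the signed network, with spins $\sigma$, seen from a uniformly chosen cell. Enumerate as $f_1,f_2,\dots$ the indicators of all finite rooted balls with signs and spins, and put $d(\omega,\omega')=\sum_a2^{-a}|\omega(f_a)-\omega'(f_a)|$.

Let $\mathcal T$ be the set of all subsequential limits of $\mathsf e(\sigma_N)$, for arbitrary configurations $\sigma_N$ on our networks. This is a variant of the typical processes of [19]. The set $\mathcal T$ is compact, and every $\mathsf e(\sigma)$ lies within $o(1)$ of it. Its members live on $\mathbb T$ and obey the mass transport principle [20]. We write $S_t$ for the unattacked evolution on $\mathbb T$. The next lemma is proved in Appendix B.

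**Lemma 1.** *The map $(\omega,t)\mapsto\omega S_t$ is continuous and preserves $\mathcal T$. For all $T,\eta>0$ there are $\epsilon,\gamma>0$ such that, from any initial state $\sigma$, each of the following has probability at least $1-e^{-\gamma N}$.*

*(a) Given $\omega\in\mathcal T$ with $d(\mathsf e(\sigma),\omega)\le\epsilon$, and any attack of strength $\epsilon$: $d(\mathsf e(\sigma(t)),\omega S_t)\le\eta$ for all $t\le T$.*

*(b) Given $t\le T$ and a function $f$ that is 1-Lipschitz in Hamming distance, and no attack: $|f(\sigma(t))-\mathbb Ef(\sigma(t))|\le\eta N$.*

We call $\omega\in\mathcal T$ *Gibbs* if, given the tree, its conditional laws in finite sets are the equilibrium ones. The *parallel law* $\omega_*$ is the law on $\mathbb T$ whose restriction to the cells within any number of steps of $o$ is the equilibrium measure with free boundary. Under $\omega_*$ every clone has the law $p_k$, and $\omega_*S_t=\omega_*$.

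For a Gibbs law let $m_i=\lim_RF_i^{\emptyset,R}$. By reverse martingale convergence, this is the mean of $\sigma_i$ given the tree and the tail of the spins. Put $q(\omega)=\omega(m_o^2)$.

**Lemma 2.** *If $\omega_n\in\mathcal T$ are Gibbs and $q(\omega_n)\to0$, then $\omega_n\to\omega_*$.*

*Proof.* By mass transport, all $m_i$ in a fixed ball tend to zero in probability. Given the tail, the spins in the ball have the equilibrium law with some fields $|h_i|\le w_i$ on the boundary cells. The log partition function is even and strictly convex in these fields. Vanishing magnetisations therefore force vanishing fields. ∎

### 5.2. Free energy and dissipation

Let $E_\Lambda$ and $\operatorname{Var}_\Lambda$ denote the mean and variance under $G$, given the spins outside $\Lambda$. For a probability measure $\pi=g^2G$ with $g\ge0$, put
$$D(\pi)=\frac1N\pi(\log g^2),\qquad I(\pi)=\frac1N\sum_iG(\operatorname{Var}_ig).$$
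We always have $0\le D\le C$. Along the unattacked dynamics, the inequality $(x-y)\log(x/y)\ge(\sqrt x-\sqrt y)^2$ gives
$$\int_s^tI(\pi_u)\,du\le D(\pi_s)-D(\pi_t). \tag{10}$$
If $E_\Lambda f=0$, then $\pi(f)=G([g^2-(E_\Lambda g)^2]f)$. By the Cauchy–Schwarz inequality,
$$|\pi(f)|\le2\max|f|\;G(\operatorname{Var}_\Lambda g)^{1/2}. \tag{11}$$

Put $J(\omega)=\sum_a2^{-a}[\omega(E_of_a-f_a)]^2$. This function is continuous. On $\mathcal T$ it vanishes exactly at the Gibbs laws: mass transport carries the condition from the root to all cells, and positive single-site conditional laws determine those of finite sets.

Write $\bar{\mathsf e}(\pi)$ for the $\pi$-average of $\mathsf e$. Then (11) gives $J(\bar{\mathsf e}(\pi))\le4I(\pi)$. With (10) and Lemma 1 we obtain
$$\int_0^\infty J(\omega S_t)\,dt\le C\qquad(\omega\in\mathcal T). \tag{12}$$
By continuity, every limit point of an orbit is Gibbs. This is Holley's argument [21], which Shriver [22] carried over to sparse graphs. We also need the following fact, proved in Appendix C.

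**Lemma 3.** *Let $\lambda<1$. If $\bar{\mathsf e}(\pi_N)\to\omega_*$ and $I(\pi_N)\to0$, then $D(\pi_N)\to0$.*

### 5.3. Proof of Theorem 1

*Entering the basin.* Let $\omega_0$ be the law with independent uniform spins, and put $\omega_t=\omega_0S_t$. Write $\|\cdot\|_\omega$ for the limit of $\|\cdot\|$ under $\omega$.

Condition on the tree and the ring times, and change the signs of the spins so that all couplings become positive. The spins at time $t$ are then odd increasing functions of the independent initial spins and marks. For a link $e$ put $X=\Phi^L(h^1)_e$ and $Y=(K^Lh^1)_e$. Since $0\le\partial_ju_k\le\theta_k$, both $Y+X$ and $Y-X$ are odd and increasing. Harris' inequality, used as in [23], gives $\mathbb EX^2\le\mathbb EY^2$. Restoring the signs and applying (4), we find
$$\|h^{L+1}\|_{\omega_t}\le Cs_L+z_L\qquad\text{for all }t\ge0 .$$
Fix $r=L+1$ so that this bound is at most $x_*/2$.

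Proposition 2 with $\Pi=\emptyset$ shows that a Gibbs law in $\mathcal T$ with $\|h^r\|_\omega<x_*$ has $q(\omega)=0$. By Lemma 2 it equals $\omega_*$. It follows that $\omega_t\to\omega_*$, and that $\omega_*$ is the only Gibbs law in $\mathcal T$ within some distance $\eta_0>0$.

*Staying near $\omega_*$.* Let $0<\eta\le\eta_0$. We claim that orbits in $\mathcal T$ which start close enough to $\omega_*$ never reach distance $\eta$. Suppose instead that $\omega^n\to\omega_*$, and that $\omega^nS_t$ first reaches this distance at time $v_n$. By continuity there are $T_n\to\infty$, with $T_n<v_n$, such that $\sup_{t\le T_n}d(\omega^nS_t,\omega_*)\to0$.

By Lemma 1, choose ever larger finite systems whose laws $\pi_t$ satisfy $d(\bar{\mathsf e}(\pi_t),\omega^nS_t)\le1/n$ for $t\le v_n+1$. By (10), $I(\pi_s)\le C/T_n$ for some $s\le T_n$. Lemma 3 gives $D(\pi_s)\to0$, and then (10) gives $\int_{v_n}^{v_n+1}I(\pi_t)\,dt\to0$. Any limit point of $\omega^nS_{v_n}$ is thus a Gibbs law at distance $\eta$ from $\omega_*$. This is impossible, which proves the claim.

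So there is $\eta'\in(0,\eta)$ such that orbits starting within $\eta'$ stay within $\eta$. Likewise, orbits starting within some $\eta''$ stay within $\eta'/2$. At distances between $\eta''$ and $\eta$, the function $J$ has a positive lower bound. By (12) there is therefore an integer $T$ such that
$$\omega\in\mathcal T,\quad d(\omega,\omega_*)\le\eta'\quad\Longrightarrow\quad d(\omega S_T,\omega_*)\le\eta'/2. \tag{13}$$

*Adding the attack.* Choose an integer $T_0$ with $d(\omega_{T_0},\omega_*)\le\eta'/2$. Apply Lemma 1(a), with accuracy $\eta'/4$, on $[0,T_0]$ and then on successive intervals of length $T$. If an interval starts within $3\eta'/4$ of $\omega_*$, then by (13) it ends within $3\eta'/4$. In between, it stays within $2\eta$.

Given the past, each interval fails with exponentially small probability. After reducing $\gamma$, a union bound gives $d(\mathsf e(\sigma(t)),\omega_*)\le2\eta$ for $T_0\le t\le e^{\gamma N}$. Since $\eta$ can be arbitrarily small, Theorem 1 follows. ∎

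Taking $\eta$ small also gives a fact that we need below. There are $\epsilon,\gamma>0$ such that under every attack of strength $\epsilon$,
$$\mathbb P\big(\|h^r(\sigma(t))\|\le x_*\text{ for all }0\le t\le e^{\gamma N}\big)\ge1-e^{-\gamma N}. \tag{14}$$

## 6. The chronic signal

We may take $t_N$ to be an integer. A bar over a process denotes its average over $[0,t_N]$. Put
$$k_\epsilon=\sqrt{(2c/\beta)\log(1/\epsilon)},\qquad\text{so that}\qquad \mathcal R(\epsilon)=e^{-(1+o(1))k_\epsilon\log k_\epsilon}.$$
At this clone size, the switching time $e^{\beta k^2/2c}$ identified in [1] equals $1/\epsilon$. The dominance of such rare clones is a Griffiths effect in the sense of [24].

### 6.1. An optimal attack for $\lambda<1$

Let $k=\lceil(1+\delta)k_\epsilon\rceil$ and $T=\lceil1/\epsilon\rceil$. The isolated clones of size $k$ have density
$$\alpha e^{-c}\frac{c^k}{k!}e^{-\alpha ck}=e^{-(1+o(1))k\log k}.$$
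Split them into $T$ nearly equal groups. At integer times, visit the groups cyclically and set $\sigma_i=\xi_i^\mu$ in each clone of the current group. For small $\epsilon$ this is an attack of strength $\epsilon$.

A stationary isolated clone visits $\{|M|\le1\}$ before time $T$ with probability at most $(1+kT)\,p_k(|M|\le1)$. Dividing by the weight of the aligned state, we see that a clone which has just been reset does so with probability at most
$$(1+kT)\,2^ke^{-\beta(k^2-1)/2c}\le\frac1{4k}.$$
Hence $\mathbb EM_\mu(t)\ge1/2$ for all these clones and all $t\ge T$. Jensen's inequality gives the lower bound in Theorem 2(a), after rescaling $\delta$.

### 6.2. No attack does better

Now let $k=\lfloor(1-\delta)k_\epsilon\rfloor$. Let $\Pi$ be the set of cells that belong to a clone of size above $k$. Its density is at most some $\rho=e^{-(1+o(1))k\log k}$. Proposition 2 provides a depth $R=O((k\log k)^{3/2})$, and we write $F=F^{\Pi,R}$.

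Appendix D constructs a set of *regular* cells, whose complement has density at most $\rho$. It shows that $f(\sigma)=1_{\rm regular}\,(\sigma-F(\sigma))$ satisfies, for every $\pi$,
$$\|\pi(f)\|^2\le A_kI(\pi),\qquad A_k=e^{\beta k^2/2c+Ck^{7/4}}. \tag{15}$$
For small $\epsilon$ we have $A_k\le\epsilon^{-1+\delta}$.

For $t\in[n,n+1)$ let $Y(t)$ be the unattacked evolution from $\sigma(n)$, with the same clocks and marks. We first bound its distance from $\sigma$. Put $\ell=\lceil\delta'\log(1/\epsilon)\rceil$, with $\delta'>0$ arbitrary. Apart from $o(N)$ cells, a cell where the two differ either lies within $\ell$ steps of an overwritten cell, or is reached by a chain of $\ell$ rings (Appendix B). By (3), the expected density of such cells is at most
$$Cb^{2\ell}\epsilon^{1-\delta'}+(\alpha c^2)^\ell/\ell!+o(1).$$
It is therefore at most $\epsilon^{1-o(1)}$.

Replacing $Y((n+1)^-)$ by $\sigma(n+1)$ thus changes $D$ by at most $\epsilon^{1-o(1)}$. For the entropy this is Fano's inequality, and for the energy it follows from (3). Summing (10) over unit intervals gives
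$$\int_n^{t_N}I\big(\text{law of }Y(t)\text{ given }\mathcal F_n\big)\,dt\le C+t_N\epsilon^{1-o(1)}, \tag{16}$$
where $\mathcal F_n$ is the history up to the integer time $n$.

Expand $\|\overline{f(Y)}\|^2$ as a double integral over $s<t$, and condition the later factor on $\mathcal F_{\lceil s\rceil}$. Since $\|f\|\le2$, the bounds (15) and (16) and the Cauchy–Schwarz inequality give
$$\mathbb E\|\overline{f(Y)}\|^2\le\frac8{t_N}+4\Big[A_k\Big(\frac C{t_N}+\epsilon^{1-o(1)}\Big)\Big]^{1/2}\le\epsilon^{\delta/3}\le\rho . \tag{17}$$

Each $Y(t)$ is the state under an attack that stops at time $\lfloor t\rfloor$. So (14) and Proposition 2 give $\mathbb E\|F(Y(t))\|^2\le\rho^{1-\delta}+o(1)$. Adding the contributions of $f$, of $F$, of the irregular cells and of $\sigma-Y$, we get $\mathbb E\|\bar\sigma\|^2\le C\rho^{1-\delta}$.

Finally $\bar M_\mu^2\le k_\mu\sum_{i\in\mu}\bar\sigma_i^2$, so Hölder's inequality gives
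$$\mathcal C\le C_\delta\big(\mathbb E\|\bar\sigma\|^2\big)^{1-\delta}. \tag{18}$$
Since $\delta$ is arbitrary, this proves Theorem 2(a). ∎

### 6.3. Constant antigens

Let $\Pi$ be the set of cells in the stimulated clones. By (3) its density is at most $\rho=\epsilon^{1-\delta}$ for small $\epsilon$. The fields act only on $\Pi$, so they constitute an attack of strength $\rho$, and (14) applies.

The dynamics is reversible for the equilibrium measure with fields. Defining $D$ and $I$ through that measure, we get (16) for $\sigma(t)$ itself, with right-hand side $C$. The conditional measures in the blocks $\Lambda_i$ are unchanged, because the blocks avoid $\Pi$.

Call $i$ regular if $\mathcal B_{4R+4}(i)$ is a tree of size at most a constant, chosen so that irregular cells have density at most $\rho$. Blocks of bounded size have bounded Poincaré constants. Hence (11) gives (15) with some constant independent of $N$, and the middle expression in (17) tends to zero. Proposition 2 and (18) yield $\mathcal C\le\epsilon^{1-O(\delta)}$.

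Conversely, the field $\psi_0$ on $\lfloor\epsilon N\rfloor$ isolated clones of size one gives $\mathcal C\ge(\epsilon/\alpha)\tanh^2(\beta\psi_0)-o(1)$. This proves Theorem 3. ∎

### 6.4. Loss of control in the cross-talk phase

Let $\lambda>1$. We first show that $\omega_*\notin\mathcal T$, by a variant of Sly's obstruction reported in [25]. Put $v_{i\mu}=\sigma_i$. Under $\omega_*$, the mean of $v_e(K_\xi^Lv)_e$ given the tree is $W_L(e)$. If $\omega_*$ belonged to $\mathcal T$, then (4) would give $\mathbb E[W_L1_{\mathcal Z_L^c}]\le\lambda^{3L/4}$. But by (2) the left-hand side is $\lambda^L-o(1)$, a contradiction.

Since $\mathcal T$ is closed, Lemma 2 gives $q_0>0$ with $q(\omega)\ge q_0$ for all Gibbs laws in $\mathcal T$. A Gibbs law conditioned on its tail is still Gibbs, and hence stationary. By Jensen's inequality, $\omega((S_s\sigma_o)^2)\ge q_0$ for all $s$.

Fix $\epsilon$ and a large integer $T$. The limit points of $\omega_t$ are Gibbs, so there is an integer $T_0$ with
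$$\omega_{T_0}\big((S_n\sigma_o)^2\big)\ge q_0/2\qquad(n=0,\dots,T). \tag{19}$$
The pathogen waits until time $T_0$ and records the state. Let $\pi_s$ be the law of the unattacked process a time $s$ later, given this state. By (10) there is an integer $n<T$ with $\int_n^{n+1}I(\pi_s)\,ds\le C/T$.

For a 1-Lipschitz function $f$, (11) gives
$$\Big|\frac d{ds}\pi_s(f)\Big|\le\sum_i|\pi_s(E_if-f)|\le2N\sqrt{I(\pi_s)}.$$
Therefore
$$|\pi_s(f)-\pi_n(f)|\le CN/\sqrt T\qquad(n\le s\le n+1). \tag{20}$$
Take $T$ so large that this is below $\epsilon N/3$, and use Lemma 1(b) with $\eta=\epsilon/3$.

Let $A$ be a set with $\pi_{n+1}(A)>e^{-\gamma N}$, and let $f$ be the Hamming distance to $A$. Concentration gives $\pi_{n+1}(f)\le\epsilon N/3$. Then (20) and concentration give $\pi_n(f\le\epsilon N)\ge1-e^{-\gamma N}$. So for every set $A$,
$$\pi_{n+1}(A)\le\pi_n\big(\operatorname{dist}(\cdot,A)\le\epsilon N\big)+e^{-\gamma N}.$$
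By Strassen's theorem [26], this is equivalent to the existence of a coupling of $\pi_{n+1}$ and $\pi_n$ whose distance exceeds $\epsilon N$ with probability at most $e^{-\gamma N}$.

At every integer time from $T_0+n+1$ onwards, the pathogen uses this coupling to turn $\pi_{n+1}$ back into $\pi_n$. It gives up if its budget would be exceeded. For $t_N\le e^{\gamma N/2}$ this has probability $o(1)$, so the conditional mean of $\bar\sigma$ is $\int_n^{n+1}\pi_s(\sigma)\,ds+o(1)$. By (20), this differs from $\pi_n(\sigma)$ by $O(N/\sqrt T)$ in $\ell^1$ norm.

It remains to pass from cells to clones. A clone of size one has $\bar M_\mu^2=\bar\sigma_i^2$ and does not affect the dynamics. Under $\omega_{T_0}$ the root carries such a clone with a probability $p>0$, independently of the rest. Jensen's inequality, (19) and the local approximation of Appendix B now give $\mathcal C\ge pq_0/(4\alpha)$ for large $T$. This bound does not depend on $\epsilon$, which proves Theorem 2(b). ∎

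## 7. Conclusions

The critical surface of [1] came from an equilibrium calculation, but it also marks the limit of fault tolerance. Below it, parallel recall withstands every sufficiently weak attack for exponentially long times, and needs neither exact reciprocity nor detailed balance. Above it, an arbitrarily small sustained effort locks a finite fraction of the repertoire.

Below the surface, watching the network does not improve the pathogen's leading exponent. Its best strategy is to revisit the rare clones that switch more slowly than it can return. Moving does help, since $\mathcal R(\epsilon)$ exceeds every power of $\epsilon$, whereas constant antigens achieve only $\epsilon^{1+o(1)}$.

We have not treated the surface $\lambda=1$ itself, strong non-reciprocity, or strong antigens on a large fraction of the clones. Nor have we excluded spurious attractors that could be reached from initial states tailored to the network.

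## Appendix A. Random signs on graphs without short loops

Random signs on regular graphs were treated by the trace method in [27]. We need a version for inhomogeneous weights. In this appendix $|\cdot|$ is the unnormalised Euclidean norm.

**Lemma 4.** *Fix $\Delta,\ell,a',\kappa>0$ and put $m=\lfloor a'\log N\rfloor$. Let $H$ be a graph with $n=O(N)$ vertices, degrees at most $\Delta$, and girth above $4m\ell$. Let $A$ be a symmetric nonnegative matrix on its vertices that vanishes beyond distance $\ell$. Assume that $|A^s\delta_z|\le\kappa^s$ for all vertices $z$ and all $s\le m$.*

*Give the edges independent uniform signs, and obtain $A_\xi$ by multiplying $A_{xy}$ by the signs along the geodesic $[x,y]$. Then $\|A_\xi\|\le2\kappa$ with probability $1-o(1)$.*

*Proof.* A walk contributing to $(A^m)_{xy}$ stays in a tree. Its sign is therefore that of $[x,y]$, and it comes within distance $\ell$ of every $v\in[x,y]$. For such $v$,
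$$(A^m)_{xy}\le\sum_{s\le m}\ \sum_{z:\operatorname{dist}(z,v)\le\ell}(A^s)_{xz}(A^{m-s})_{zy}.$$
Taking Hilbert–Schmidt norms gives
$$\sum_{x,y:\ v\in[x,y]}(A^m)_{xy}^2\le\Gamma^2,\qquad\Gamma=C(m+1)\kappa^m. \tag{A.1}$$

Fix an even $p\ge4$. The mean of $\operatorname{tr}A_\xi^{mp}$ is a sum over closed chains of geodesics $\gamma_1,\dots,\gamma_p$ that cover each edge an even number of times. The weight of a chain is the product of the corresponding entries of $A^m$.

By the girth condition, two of these geodesics meet in a subpath or not at all. So there are at most $(m\ell+2)^{5p^2}$ patterns of coincidences between their vertices. Fix one pattern. Each of its vertices lies on at least two of the geodesics. We sum over all placements of these vertices in $H$, giving weight zero unless each $\gamma_j$ is placed as a geodesic.

Let $O_j$ be the set of vertices that lie both on $\gamma_1\cup\dots\cup\gamma_j$ and on a later geodesic. Let $\Psi_j$ be the product of the first $j$ weights, summed over those of their vertices that are outside $O_j$. By (A.1), $|\Psi_1|\le\sqrt n\,\Gamma$.

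For $1<j<p$, fix the positions of $O_{j-1}\cap O_j$. Then $\Psi_j$ is obtained from $\Psi_{j-1}$ by a matrix whose entries are the weights of $\gamma_j$. There are two cases.

* If $\gamma_j$ contains a vertex of $O_{j-1}\cap O_j$, this matrix has norm at most $\Gamma$, by (A.1).
* Otherwise $\gamma_j$ starts in $O_{j-1}\setminus O_j$, ends in $O_j\setminus O_{j-1}$, and has an edge joining these two sets. Split the matrix into blocks according to the positions of the two ends of that edge. Each block has norm at most $\Gamma$. Each block row and block column has at most $\Delta$ nonzero blocks.

In both cases $|\Psi_j|\le\Delta\Gamma|\Psi_{j-1}|$. The last geodesic costs a factor $\sqrt n\,\Gamma$, by the Cauchy–Schwarz inequality. Hence $\mathbb E\operatorname{tr}A_\xi^{mp}\le N^{1+o(1)}\kappa^{mp}$. Choose $p$ with $2^{mp}\ge N^2$ and apply Markov's inequality. ∎

For Proposition 1 take $A=\hat K^L(\hat K^L)^{\mathsf T}$. Represent each link of the pruned graph by a new leaf attached to its cell. Signs on the new edges only conjugate $A_\xi$ by a diagonal sign matrix. With $\ell=4L+2$ and small $a'$, the hypothesis holds for $\kappa=s_L^2/16$, by (6). Hence $\|\hat K_\xi^L\|^2=\|A_\xi\|\le s_L^2$.

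## Appendix B. Evolution over finite times

Fix integers $\ell$ and $\Delta$. If $\mathcal B_{4\ell+4}(i)$ is a tree of size at most $\Delta$, let $X_i(t)$ be the state of $i$ in the unattacked dynamics in which all cells at $\ell$ or more steps from $i$ are frozen. For other cells put $X_i(t)=1$.

Suppose that the ball is such a tree and that no cell within $\ell$ steps is overwritten. Then $X_i(t)\ne\sigma_i(t)$ for some $t\le T$ requires a *chain*. This is a geodesic of $\ell$ steps towards $i$, whose last $\ell$ cells ring in order before time $T$. The expected density of cells reached by a chain is at most $(\alpha c^2T)^\ell/\ell!+o(1)$.

Changing the clock and marks of one cell changes at most $\Delta$ entries of $X$, and at most $\Delta$ of the chain indicators of such cells. Given $\eta_1>0$, choose $\ell$ large, then $\Delta$ large, then $\epsilon$ small. McDiarmid's bounded differences inequality shows that, except with exponentially small probability, $\sigma(t)$ and $X(t)$ differ in at most $\eta_1N$ cells for all $t\le T$. This holds under every attack of strength $\epsilon$.

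The same inequality applied to $f(X(t))$ proves Lemma 1(b). It also shows that each $\mathsf e(X(t))(f_a)$ concentrates. Its mean is the average of a bounded local function of the network and the initial state, and so is close to the value computed from $\omega$.

On $\mathbb T$, the chain bound shows that the same truncation approximates $S_t$, uniformly in the initial law and in $t\le T$. This proves continuity, and part (a) at each fixed time. A fine grid of times gives the uniform statement, because few cells ring between neighbouring grid points. Invariance of $\mathcal T$ follows from (a).

## Appendix C. Entropy near the parallel law

We prove Lemma 3. Let $H$ denote Shannon entropy and put
$$\Sigma_N=N\log2-\sum_\mu\big[k_\mu\log2-H(p_{k_\mu})\big].$$
The energy per cell of $\pi_N$ converges to that of isolated clones. So (N3) gives $ND(\pi_N)\le\Sigma_N-H(\pi_N)+o(N)$, and it suffices to show that $H(\pi_N)\ge\Sigma_N-o(N)$.

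As in [28], order the cells by independent uniform labels. Under $\omega_*$, let $H_r^+$ be the mean conditional entropy of $\sigma_o$ given the earlier cells at fewer than $r$ steps. Let $H_r^-$ be the same quantity when all cells at exactly $r$ steps are also given.

*First, $H(\pi_N)\ge NH_r^--o(N)$.* Use the chain rule, and in the term for cell $i$ condition also on all cells at $r$ or more steps. Blocks of bounded size have bounded Poincaré constants. Since $I(\pi_N)\to0$, (11) shows that resampling the remaining block from equilibrium changes $\pi_N$ by $o(1)$ in total variation, on average over $i$. The conditional entropy of one spin then also changes by $o(1)$. After resampling, it is the mean of a bounded local function, and its average over $i$ tends to $H_r^-$.

*Second, $\Sigma_N\le NH_r^++o(N)$.* On the unsigned graph draw $\sigma$ uniformly, draw independent $\tau^\mu\sim p_{k_\mu}$, and put $\hat\xi_i^\mu=\sigma_i\tau_i^\mu$. Then
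$$H(\sigma|\hat\xi)=H(\sigma)+H(\hat\xi|\sigma)-H(\hat\xi)\ge\Sigma_N .$$
Apply the chain rule to the left-hand side. In the term for $i$, keep only the signs within $r$ steps and the earlier spins at fewer than $r$ steps. On a tree, the law of $\sigma$ given these signs is the equilibrium measure with free boundary. Its conditional entropies do not depend on the signs, and the claim follows.

*Third, $H_r^+-H_r^-\to0$.* Make all couplings on the tree positive. Let $\Theta_{xy}$ be the product of the $\theta_{k_\mu}$ along the path from $x$ to $y$, which is their zero-field correlation. Condition on the earlier cells at fewer than $r$ steps, and let $F$ be the mean of $\sigma_o$ given also the cells $x$ at $r$ steps.

By (7), both functions $\sum_x\Theta_{ox}\sigma_x\pm F$ are increasing. The FKG inequality and (7) give
$$\operatorname{Var}F\le\sum_{x,y}\Theta_{ox}\Theta_{oy}\Theta_{xy}.$$
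Every clone on these paths appears at least twice. Summing over the depth $j$ at which the paths separate, the mean of the right-hand side is at most $C\sum_{j\le r}\lambda^j\lambda^{2(r-j)}=O(\lambda^r)$. Uniform continuity of the binary entropy completes the proof.

## Appendix D. Relaxation of blocks without large clones

We derive (15). Put $\Omega=k^{7/4}$, so that $R=o(\Omega)$. Call a cell $i$ *regular* if both of the following hold.

* The ball $\mathcal B_{4R+4}(i)$ is a tree of size at most $e^\Omega$.
* Every path of at most $R$ steps from $i$ has at most $\Omega$ vertices within distance three.

Three generations of a Poisson tree have finite exponential moments. A union bound over paths shows that irregular cells have density at most $C^Re^{-\Omega}\le\rho$.

Let $i\notin\Pi$ be regular, and let $p$ be the equilibrium law on $\Lambda_i$ with any boundary spins. We use canonical paths, as in [12], in an order that keeps clones together. List $i$ first and process it. To process a cell, take its child clones in turn. For each of them, list all its children in $\Lambda_i$, and then process these children in turn.

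Join any two configurations by changing their spins in this order. The Cauchy–Schwarz inequality gives
$$\operatorname{Var}_pg\le|\Lambda_i|\sum_{j,z}p(z_{<j})\,p(z_{\ge j})\,[g(z)-g(z^j)]^2, \tag{D.1}$$
where $z^j$ is $z$ with spin $j$ reversed.

Let $j\ne i$ have parent clone $\mu$. Remove all couplings between $\mu\cap\Lambda_i$ and the remaining cells. Remove also all couplings outside $\mu$ between $\{<j\}$ and $\{\ge j\}$. We claim that at most $3\Omega$ couplings are removed. They are of three kinds.

1. Couplings from $\mu$ to cells of neighbouring clones. These cells lie within distance three of $\mu$.
2. Couplings to pinned cells of $\mu$. Each pinned cell has at most $k$ of these, and its large clone contains at least $k$ further cells within distance three of $\mu$.
3. Couplings in another clone that is split by the order. Only the parent of that clone has been listed. This parent is $i$ or belongs to a clone on the path from $i$ to $j$, so its children lie within distance three of that path.

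Each kind contributes at most $\Omega$. The removal therefore changes all probabilities by a factor of at most $e^{C\Omega}$.

After the removal, the only dependence between $\{<j\}$ and $\{\ge j\}$ lies in an isolated clone with $n\le k$ cells. Let its two parts have sizes $n_1,n_2$, and signals of absolute value $x\le n_1$ and $y\le n_2$. The product of their marginals, divided by their joint law, is at most
$$4^n\exp\Big\{\frac\beta{2c}\big[(x+n_2)^2+(y+n_1)^2-(x-y)^2-n^2\big]\Big\}.$$
The square bracket equals $2xn_2+2yn_1+2xy-2n_1n_2$, which is at most $4n_1n_2\le k^2$. Thus
$$p(z_{<j})\,p(z_{\ge j})\le e^{\beta k^2/2c+C\Omega}p(z).$$
This also holds trivially for $j=i$. Moreover $p(z^j)\ge e^{-C\Omega}p(z)$ and $|\Lambda_i|\le e^\Omega$. So (D.1) becomes
$$G(\operatorname{Var}_{\Lambda_i}g)\le e^{\beta k^2/2c+C\Omega}\sum_{j\in\Lambda_i}G(\operatorname{Var}_jg).$$
Apply (11) to $\sigma_i-F_i$, which vanishes for $i\in\Pi$, and sum over regular $i$. Each cell belongs to at most $e^\Omega$ of their blocks, and (15) follows.
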